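# What Faithfulness Costs: Sample Complexity of Direct Discrimination Tests in Random Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome has no observed descendants and no hidden parents, one conditional independence test decides whether a protected attribute causes it directly. Without these assumptions, causal discovery searches over adjustment sets and appeals to faithfulness, which holds for almost all parameters. We ask how much data this appeal requires. Our main setting is a linear-Gaussian model with isotropic Gaussian outcome coefficients, where one unknown member of a family of adjustment sets is valid. For every known nondegenerate covariate covariance and every family, we characterize the optimal testing error up to logarithmic factors. It is the one-dimensional Hausdorff content of the residual directions that the family induces. For well-separated candidates, the required sample size grows as the *square* of their number. With $m$ covariates and all subsets as candidates, a small constant error takes $\Theta(m4^m)$ samples for most covariate correlation matrices. One hidden variable is enough to produce this cost, while $O(m)$ samples suffice when a valid set is known. We also prove exponential lower bounds for a Gaussian and a binary model with independent uniform parameters, and a lower bound for global Gaussian discovery under a Wishart-type prior. All lower bounds apply to every statistical procedure.

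## 1 Introduction

Whether a protected attribute influences a decision directly is a central question in causal fairness analysis (Plečko and Bareinboim 2024). The causal graph is seldom known, so the question must often be answered from data. Maasch et al. (2025) proposed LD3, a local discovery method for this task that runs linearly many conditional independence (CI) tests. Their motivation was the instability of global discovery on finite samples. LD3 assumes that the outcome has no observed descendants and that all of its parents are observed. Its authors name the relaxation of both assumptions as future work.

With a CI oracle, the route is familiar. One searches for a set that separates the attribute from the outcome, and faithfulness turns a separating set into evidence that the direct edge is absent (Spirtes, Glymour, and Scheines 2000; Entner, Hoyer, and Spirtes 2013; Li et al. 2026). The usual defense of faithfulness is that randomly drawn parameters satisfy it with probability one (Meek 1995).

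This defense says nothing about sample size. Robins et al. (2003) ruled out uniform consistency, but they chose nearly cancelling parameters adversarially. Uhler et al. (2013) showed that near-cancellations are common under random parameters, which undermines the guarantees of the PC algorithm. Their result leaves room for a score-based, Bayesian, or local method to succeed where PC fails. We therefore ask: *when the parameters really are random, how many samples does the best possible method need?*

**Contributions.**

1. **A geometric criterion.** For linear-Gaussian models with an isotropic coefficient prior and known covariate covariance, we determine the optimal error for every family of candidate adjustment sets, up to logarithmic factors (Theorem 1). The constants do not depend on the dimension.
2. **A square law.** In the same model, $T$ well-separated candidates cost a factor $T^2$ in sample size (Corollary 1). For most correlation matrices on $m$ covariates, dropping either assumption of LD3 raises the cost of a small constant error from $O(m)$ to $\Theta(m4^m)$. We also locate a transition between these two rates (Theorem 2).
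3. **Other models.** Exponential lower bounds persist in a Gaussian and a binary model with independent uniform parameters (Theorem 3). Under a Wishart-type prior, learning Gaussian DAGs on $p$ nodes with undirected cliques smaller than a fixed $s$ needs $\Omega(p^{2s-1})$ samples (Theorem 4).

## 2 Preliminaries

Let $X$ be the protected attribute, $Y$ the outcome, and $\mathbf Z=(Z_1,\dots,Z_m)$ the covariates, with $m\ge1$. Write $\mathbf Z_S$ for the covariates indexed by $S\subseteq[m]$, and put $d=m+1$. The sample size is $n$. Logarithms are natural, and $c,C$ denote positive constants that depend only on their subscripts.

### 2.1 Direct Discrimination

The *structural direct criterion* (SDC) is 1 if $X$ is a parent of $Y$ and 0 otherwise (Plečko and Bareinboim 2024). In a linear structural causal model (SCM), the controlled direct effect of a unit change in $X$ is the coefficient $\theta$ of $X$ in the equation for $Y$. So $\mathrm{SDC}=0$ exactly when $\theta=0$. LD3 uses two assumptions.

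- **A1.** No observed variable is a descendant of $Y$.
- **A2.** Every parent of $Y$ is observed.

Together they make $\mathbf Z$ itself a valid adjustment set for $\theta$. We assume only that *some* member of a known nonempty family $\mathcal F$ of subsets of $[m]$ is valid. The case $\mathcal F=\{[m]\}$ corresponds to A1 and A2.

### 2.2 Audits with Random Coefficients

Let $(X,\mathbf Z)\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and let $\mathbf W=\Sigma^{-1/2}(X,\mathbf Z)$. Define the unit vector $u_S\in\mathbb R^d$ by

$$\langle u_S,\mathbf W\rangle=\frac{X-\mathbb E[X\mid\mathbf Z_S]}{\operatorname{sd}(X\mid \mathbf Z_S)}.$$

We call $u_S$ the *residual direction* of $S$.

**Definition 1 (Audit model).** A vector $\beta\in\mathbb R^d$ is drawn once. The auditor then observes $n$ independent copies of $(X,\mathbf Z,Y)$, where

$$Y=\langle\beta,\mathbf W\rangle/\sqrt d+e$$

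and $e\sim N(0,1)$ is independent noise. There are two kinds of system.

- In a *fair system with valid set $S\in\mathcal F$*, $\beta\sim N(0,I-u_Su_S^\top)$. The data have law $P_S$.
- In a *discriminating system*, $\beta\sim N(0,I)$. The data have law $Q$.

This is a $g$-prior (Zellner 1986), scaled so that $(X,\mathbf Z)$ explains about half of the variance of $Y$. The next proposition explains the names.

**Proposition 1 (Causal meaning).** *Fix $S$ and $\beta$. The law of $(X,\mathbf Z,Y)$ is generated by each of the following linear-Gaussian SCMs, in which $X$ is a root and*

$$\theta=\frac{\langle u_S,\beta\rangle}{\sqrt d\,\operatorname{sd}(X\mid\mathbf Z_S)}.$$

1. *A1 holds and there is one hidden variable $U$. It is a root whose children lie in $\{Y\}\cup\mathbf Z_{[m]\setminus S}$. The parents of $Y$ lie in $\{X,U\}\cup\mathbf Z_S$.*
2. *There are no hidden variables, so A2 holds. The parents of $Y$ lie in $\{X\}\cup\mathbf Z_S$, and the other covariates may be children of $Y$.*

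*Moreover, in the audit model, almost surely the system is fair if and only if $X\perp\!\!\!\perp Y\mid\mathbf Z_S$ for some $S\in\mathcal F$.*

Thus a CI oracle decides the SDC with probability one. Any difficulty is statistical.

**Definition 2 (Optimal error).** Over all tests $\psi$ with values in $\{0,1\}$, which may be randomized and may depend on $\Sigma$ and $\mathcal F$, let

$$R_n=\inf_\psi\Big[\max_{S\in\mathcal F}P_S(\psi=1)+Q(\psi=0)\Big].$$

This error is worst-case over structures and average-case over coefficients. It is nonincreasing in $n$, and guessing has error 1.

## 3 A Geometric Criterion for Testability

We measure the distance between two candidates by the sine of the angle between their residual directions:

$$D(S,S')=\sqrt{1-\langle u_S,u_{S'}\rangle^2}=\|u_Su_S^\top-u_{S'}u_{S'}^\top\|_{\mathrm{op}}.$$

This is a pseudometric that depends only on $\Sigma$. Let $B(S,r)$ denote the closed ball in $\mathcal F$. The *resolution* of the sample is

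$$\eta=\sqrt{d/(5n)}.$$

**Definition 3 (Content).** The one-dimensional Hausdorff content of $\mathcal F$ at resolution $\eta\le1$ is

$$H_\eta=\min\Big\{\sum_j r_j:\ \mathcal F\subseteq\bigcup_jB(S_j,r_j),\ S_j\in\mathcal F,\ r_j\ge\eta\Big\}.$$

Note that $\eta\le H_\eta\le\min(1,|\mathcal F|\eta)$. Algorithm 1 runs one test per ball, with a tolerance that grows with the radius.

> **Algorithm 1: Covering test**
>
> **Input:** $\Sigma$, $\mathcal F$, the outcome vector $y$, and the $n\times d$ matrix $\Phi$ of observations of $\mathbf W$.
>
> 1. Choose a cover $\{B(S_j,r_j)\}$ attaining $H_\eta$. Set $t=\sqrt{2\log(1/H_\eta)}$.
> 2. Compute $\hat\beta=\sqrt d\,(\Phi^\top\Phi)^{-1}\Phi^\top y$ and $v_j=d\,u_{S_j}^\top(\Phi^\top\Phi)^{-1}u_{S_j}$.
> 3. **If** $|\langle u_{S_j},\hat\beta\rangle|\le t\sqrt{r_j^2+v_j}$ for some $j$, **return** $\mathrm{SDC}=0$. **Else return** $\mathrm{SDC}=1$.

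**Theorem 1.** *In the audit model, for every $\Sigma$, every $\mathcal F$, and every $n\ge2d+2$,*

$$\frac{H_\eta}{5\log(e/\eta)}\ \le\ R_n\ \le\ 4H_\eta\sqrt{\log(e/H_\eta)}.$$

*Algorithm 1 attains the upper bound.*

*Intuition.* In a discriminating system, each candidate yields an adjusted effect proportional to $\langle u_S,\beta\rangle$. These numbers are a random projection of the residual directions onto a line, and the data blur each one by about $\eta$. The system looks fair when the blurred projection contains zero. A set of small content has short projections, so this rarely happens. A set of large content has long projections on average. In that case we construct a mixture of fair systems that no test separates reliably from $Q$. All proofs are in Appendix A.

**Corollary 1 (Square law).** *Let $n\ge 2d+2$. If distinct candidates are at distance at least $\Delta\in(0,1]$, then*

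$$R_n\ge\tfrac13\min(|\mathcal F|\eta,\Delta).$$

*Conversely, for any family, run a level-$\alpha$ $t$-test of the coefficient of $X$ for each candidate, and return $\mathrm{SDC}=0$ if some test fails to reject. This rule does not use $\Sigma$, and its error is at most $\alpha+C_\alpha|\mathcal F|\eta$.*

So a fixed error below $\Delta/3$ takes order $d|\mathcal F|^2$ samples. Multiple testing usually costs only a factor $\log|\mathcal F|$. That rate applies to searches for a large statistic, where Gaussian tails decay quickly. Here the search is for a statistic near zero, and the chance of landing within $\eta$ of zero is of order $\eta$.

Strong faithfulness excludes such near-zero statistics by assumption (Zhang and Spirtes 2003). In our model, the probability of a near-zero statistic limits every method.

**Corollary 2 (Near-cancellations limit all tests).** *Let $n\ge2d+2$ and $V_\eta=\Pr(\min_{S\in\mathcal F}|\langle u_S,\beta\rangle|\le\eta)$ for $\beta\sim N(0,I)$. Then*

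$$R_n\ge\frac{V_\eta}{5\log(e/\eta)\big(1+\sqrt{2\log(2|\mathcal F|)}\big)}.$$

### 3.1 Sample Size Thresholds

In parts (b) and (c) below, $X,\varepsilon_1,\dots,\varepsilon_m$ are independent standard normals. Each covariate is then a child of $X$ that either causes $Y$ or is confounded with it.

**Theorem 2.** *In the audit model, $R_n\to0$ whenever $n/(d|\mathcal F|^2)\to\infty$. In addition:*

**(a) Most covariate laws.** *Let $\mathcal F$ contain all subsets, and draw the correlation matrix of $(X,\mathbf Z)$ uniformly. For every $\delta\in(0,1)$, with probability at least $1-\delta$, we have $R_n\ge c\delta$ for all $n\le d4^m$.*

**(b) Few observed parents.** *Let $Z_i=X+\varepsilon_i$, and let $\mathcal F$ contain all subsets of size $k$, where $k\to\infty$ and $k/m\to0$. If $n=o\big(d\binom mk^2\big)$, then $R_n\to1$.*

**(c) A phase transition.** *Let $Z_i=\gamma^iX+\varepsilon_i$ with $0<\gamma<1$, and let $\mathcal F$ contain all subsets. If $\gamma\le1/2$, then $R_n\to0$ as $n/d\to\infty$, uniformly in $m$. If $\gamma>1/2$, then $R_n\ge c_\gamma$ for all $n\le d4^m$.*

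Under A1 and A2 the family is a singleton, and $O(d)$ samples give any fixed error. By Proposition 1 and part (a), one hidden parent can raise this cost to order $d4^m$. So can unknown descendants of $Y$. Part (b) gives a setting where, below the threshold, no method is asymptotically better than guessing.

For a sense of scale, the liver allocation study of Maasch et al. (2025) has 16 covariates and about $2\times10^4$ patients per period, while $d4^m\approx7\times10^{10}$. Those data are not Gaussian, so the comparison is only illustrative.

**Remark 1 (Geometry matters).** In part (c) there are $2^m$ distinct residual directions for every $\gamma$. They approximate a Cantor set of dimension $\log2/\log(1/\gamma)$, and the transition occurs at dimension one. At $\gamma=1/2$ we have $H_\eta\ge1/4$ whenever $2^{-m}\le\eta\le1$, although $R_n\to0$ as $\eta\to0$. Hence the logarithm in the lower bound of Theorem 1 cannot be replaced by a constant.

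## 4 Other Priors, Binary Data, and Global Discovery

### 4.1 Independent Uniform Parameters

The exponential cost does not require an isotropic prior or Gaussian data. In both models below, $S$ is a uniformly random subset of $[m]$, and all parameters are drawn independently, once.

**Gaussian model.** Draw $a_i,c_i,w_i$ uniformly from $[-1,1]$, the weight distribution used by Uhler et al. (2013). Let $X$, the hidden traits $U_i$, and all noise terms be independent standard normals. Set

$$Z_i=a_iX+c_iU_i+e_i,\qquad Y=\theta X+\sum_{i\in S}w_iZ_i+\sum_{i\notin S}w_iU_i+e_Y.$$

The decision uses either the record $Z_i$ or the trait behind it. The graph has at most $3m+1$ edges.

**Binary model.** Draw $a_i,c_i$ uniformly from $[0,1]$ and $w_i$ uniformly from $[-1,1]$. Let $X$ be a fair bit. Let the hidden bits $U_i^0,U_i^1$ have means $a_i,c_i$, with all bits independent. Set $Z_i=U_i^X$, and let $Y=1$ with probability

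$$\frac12+\frac1{12m}\Big(\theta X+\sum_{i\in S}w_iZ_i+\sum_{i\notin S}w_i(U_i^0+U_i^1)\Big).$$

**Theorem 3.** *Consider either model with a fixed $\theta\in[-1,1]$. Almost surely, some subset of $\mathbf Z$ makes $X$ and $Y$ conditionally independent if and only if $\theta=0$. Yet there is an absolute constant $c>0$ with the following property. If $n\le e^{cm}$, the data laws with direct coefficients $\theta$ and $0$, averaged over $S$ and the parameters, have total variation distance $O(m^{-1/3})$.*

### 4.2 Global Discovery

A related obstruction affects global discovery without hidden variables. Consider a DAG on $p$ variables together with a topological order. Give its $j$-th variable noise variance $\sigma_j^2$, where $\sigma_j^{-2}\sim\chi^2_{j+2}$. Give each edge $i\to j$ the weight $\sigma_jg_{ij}$, where $g_{ij}\sim N(0,1)$. All draws are independent. On complete DAGs this is a Wishart prior on the precision matrix, as in Geiger and Heckerman (2002).

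**Theorem 4.** *Let $p=ts$ for integers $t\ge1$ and $s\ge2$, and suppose that*

$$n\le\frac1{256\,t}\left(\frac{(p/e)^s}{s!}\right)^2.$$

*For every estimator, there is an ordered DAG with two properties. Its essential graph has no undirected clique of size $s$. Under the linear-Gaussian prior above, the estimator recovers its Markov equivalence class with probability at most $1/2$.*

Franquesa Monés, Zhang, and Uhler (2026) learn such graphs with $p^{O(s)}$ oracle tests and leave finite-sample effects for future work. Theorem 4 shows that the sample size also needs an exponent linear in $s$, whatever the method.

## 5 Related Works

**Quantitative faithfulness.** Kalisch and Bühlmann (2007) proved high-dimensional consistency of PC under strong faithfulness. Uhler et al. (2013) and Lin et al. (2014) studied the volume of parameters that violate it, and they are our closest predecessors. Their results concern the failure of a sufficient condition, and weaker sufficient conditions exist for other algorithms (Raskutti and Uhler 2018). Our lower bounds concern the optimal error itself.

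Robins and Wasserman (1999) observed that an apparent independence supplies a Bayes factor of order only $\sqrt n$, which a prior favoring hidden confounding can outweigh. The same factor underlies our square law. In our setting a valid adjustment set always exists, and the evidence is diluted across the candidates.

**Lower bounds for discovery.** Ghoshal and Honorio (2017) and Gao, Tai, and Aragam (2022) give minimax bounds over parameter classes. Zhao (2026) studies honest confidence intervals near weak edges. Gu et al. (2025) show that the related search for an invariant regression is NP-hard. Our bounds are information-theoretic and use randomly drawn coefficients.

**Techniques.** The second-moment method for composite tests is standard (Addario-Berry et al. 2010), as is its form for rank-one covariance perturbations (Perry et al. 2018). The link between energy, content, and random projections comes from the theorems of Frostman, Marstrand, and Kaufman (see Mattila 1995). Our finite Frostman lemma uses the duality and covering ideas of Howroyd (1995) and Charikar and Panigrahy (2004). Theorem 3 builds on the fine spacing of random subset sums (Lueker 1998; Borgs, Chayes, and Pittel 2001).

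## 6 Conclusion

In linear-Gaussian audits with isotropic random coefficients, the cost of faithfulness is governed by the geometry of the candidate adjustment sets. Assumptions such as A1 and A2 can save an exponential factor in data, even when a CI oracle would not need them. When candidates are well separated, halving their number through background knowledge is worth about as much as quadrupling the sample.

**Limitations and Future Directions.** Theorem 1 uses a scalar attribute and a specific prior. Algorithm 1 needs $\Sigma$, and we make no claim about its running time. Theorems 3 and 4 give only lower bounds. Our exponential examples have high-degree vertices, so they do not address bounded-degree graphs. Instruments or functional assumptions may supply further constraints and lower the cost. Attributes with many levels would replace residual directions by subspaces, and we leave that case open.

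## Appendix A: Proofs

We use three standard facts about an $n\times d$ matrix $\Phi$ of independent standard normals (Davidson and Szarek 2001; Muirhead 1982).

- **(F1)** Its largest singular value has mean at most $\sqrt n+\sqrt d$ and variance at most 1.
- **(F2)** $\mathbb E(\Phi^\top\Phi)^{-1}=I/(n-d-1)$ for $n>d+1$.
- **(F3)** For $n=d+1$, rescaling $\Phi^\top\Phi$ to unit diagonal gives a uniformly distributed correlation matrix.

### A.1 Proof of Proposition 1

Decompose $\mathbb R^d$ orthogonally into the subspace representing $\operatorname{span}(\mathbf Z_S)$, the line through $u_S$, and a remainder. Let $\beta^\perp$ be the component of $\beta$ in the remainder. Write $e=e'+e''$ with independent $N(0,1/2)$ terms, and set $U=\langle\beta^\perp,\mathbf W\rangle/\sqrt d+e'$. Then, for some vector $b$,

$$Y=\theta X+b^\top\mathbf Z_S+U+e''.$$

The variable $U$ is independent of $(X,\mathbf Z_S)$. The vector $(X,\mathbf Z,U)$ is nondegenerate Gaussian and independent of $e''$.

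Order the variables as $X,\mathbf Z_S,U,\mathbf Z_{[m]\setminus S},Y$, and regress each on its predecessors. This gives the first SCM. The order $X,\mathbf Z_S,Y,\mathbf Z_{[m]\setminus S}$ gives the second.

The display also shows that $X\perp\!\!\!\perp Y\mid\mathbf Z_S$ exactly when $\langle u_S,\beta\rangle=0$. In a fair system this holds for the valid set. In a discriminating system it almost surely holds for no set. ∎

### A.2 Proof of Theorem 1

Since $n\ge2d+2$, we have $\eta^2<1/10$.

**Upper bound.** Given $\Phi$, the error $\hat\beta-\beta$ is $N(0,d(\Phi^\top\Phi)^{-1})$ and independent of $\beta$. By (F2), $\mathbb Ev_j\le2d/n=10\eta^2$.

Suppose $S\in B(S_j,r_j)$. Under $P_S$ and given $\Phi$, the statistic $\langle u_{S_j},\hat\beta\rangle$ is centered Gaussian with variance $D(S,S_j)^2+v_j\le r_j^2+v_j$. Hence $P_S(\psi=1)\le e^{-t^2/2}=H_\eta$.

Under $Q$ its conditional variance is at least 1. A union bound and Jensen's inequality give

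$$Q(\psi=0)\le\sqrt{2/\pi}\;t\sum_j\sqrt{r_j^2+10\eta^2}\le\sqrt{22/\pi}\;tH_\eta.$$

The total error is at most $H_\eta\big(1+\sqrt{(44/\pi)\log(1/H_\eta)}\big)$. Cauchy–Schwarz and $1+44/\pi<16$ give the claim.

**Lower bound.** For a probability measure $\mu$ on $\mathcal F$, define its energy

$$\mathcal E(\mu)=\sum_{S,S'}\mu(S)\mu(S')K(D(S,S')),\qquad K(x)=\sqrt{\frac{1+\eta^2}{x^2+\eta^2}}.$$

For $0\le x\le1$,

$$1\le K(x)\le\frac1x,\qquad K(x)\le\frac{1.05}{\max(x,\eta)}=1.05\int_\eta^\infty\mathbf 1\{x\le r\}\frac{dr}{r^2}.\tag{1}$$

**Lemma 1.** *For every $\mu$, we have $R_n\ge3/(4\mathcal E(\mu))$ and $R_n\ge1-\frac12\sqrt{\mathcal E(\mu)-1}$.*

*Proof.* Let $\Lambda$ be the largest eigenvalue of $\Phi^\top\Phi/d$. Give the auditor $\Phi$ and $\xi=\beta+\Lambda^{-1/2}G$, where $G\sim N(0,I_d)$ is independent. The auditor can simulate $y$ by adding independent $N(0,I_n-\Phi\Phi^\top/(d\Lambda))$ noise to $\Phi\xi/\sqrt d$. So it suffices to bound the error of tests based on $(\Phi,\xi)$.

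Put $\kappa=\Lambda/(1+\Lambda)$ and $z=\sqrt\kappa\,\xi$. Given $\Phi$, the vector $z$ is $N(0,I)$ under $Q$ and $N(0,I-\kappa u_Su_S^\top)$ under $P_S$. The likelihood ratio is

$$L_S=(1-\kappa)^{-1/2}\exp\Big(-\frac{\kappa\langle u_S,z\rangle^2}{2(1-\kappa)}\Big).$$

Let $\rho=\langle u_S,u_{S'}\rangle$. A two-dimensional Gaussian integral gives

$$\mathbb E_Q[L_SL_{S'}\mid\Phi]=(1-\kappa^2\rho^2)^{-1/2}\le(1-\kappa\rho^2)^{-1/2}=\sqrt{\frac{1+\Lambda}{1+\Lambda D(S,S')^2}}.$$

The last expression is concave and nondecreasing in $\Lambda$. By (F1), $\mathbb E\Lambda\le5n/d=\eta^{-2}$. Jensen's inequality gives $\mathbb E_Q[L_SL_{S'}]\le K(D(S,S'))$. Thus $L=\sum_S\mu(S)L_S$ satisfies $\mathbb E_QL^2\le\mathcal E(\mu)$.

Let a test have $\max_SP_S(\psi=1)=a$ and $Q(\psi=0)=b$. By Cauchy–Schwarz,

$$1-a\le\mathbb E_Q[L\,\mathbf 1\{\psi=0\}]\le\sqrt{\mathcal E(\mu)\,b}.$$

Since $\mathcal E(\mu)\ge1$, we obtain $a+b\ge(a+(1-a)^2)/\mathcal E(\mu)\ge3/(4\mathcal E(\mu))$. Also $a+b\ge1-\frac12\mathbb E_Q|L-1|$, which gives the second bound. ∎

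**Lemma 2 (Finite Frostman lemma).** *Some probability measure $\mu$ on $\mathcal F$ satisfies $\mu(B(S,r))\le3r/H_\eta$ for all $S\in\mathcal F$ and $r\ge\eta$.*

*Proof.* Consider nonnegative measures $\nu$ with $\nu(B(S,r))\le r$ for all $S$ and all $r\ge\eta$. It suffices to impose this when $r=\eta$ or when $r$ is a pairwise distance above $\eta$. The feasible set is therefore a compact polytope. Choose $\nu$ of maximum total mass.

Every candidate lies in a ball whose constraint is tight, since otherwise its mass could be increased. Process the tight balls in decreasing order of radius, keeping each one that is disjoint from those already kept. Tripling the kept radii $r_j$ covers every tight ball, and hence covers $\mathcal F$. By tightness and disjointness,

$$H_\eta\le3\sum_jr_j\le3\nu(\mathcal F).$$

Take $\mu=\nu/\nu(\mathcal F)$. ∎

For this $\mu$, split the integral in (1) at $r=1$ to get

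$$\mathcal E(\mu)\le1.05\Big(\frac{3\log(1/\eta)}{H_\eta}+1\Big)\le\frac{3.15\log(e/\eta)}{H_\eta}.$$

Lemma 1 completes the proof of Theorem 1. ∎

### A.3 Proofs of the Corollaries

**Corollary 1.** For uniform $\mu$, inequality (1) gives $\mathcal E(\mu)\le1.05\big(1/(|\mathcal F|\eta)+1/\Delta\big)$. Lemma 1 gives the lower bound.

Under $P_S$, the $t$-test for $S$ rejects with probability $\alpha$. Now work under $Q$ and fix $S$. Replacing the regressor $X$ by $\langle u_S,\mathbf W\rangle$ leaves its $t$-statistic unchanged. The true coefficient is then $\langle u_S,\beta\rangle/\sqrt d\sim N(0,1/d)$. It is independent of both the estimation error and the standard error $\hat\sigma_S$.

The regression error has variance $1+\|\beta^\perp\|^2/d$, whose mean is at most 2. By (F2), $\mathbb E\hat\sigma_S^2\le2/(n-d-1)\le4/n$. The critical value is bounded in terms of $\alpha$. So the test fails to reject with probability at most $C_\alpha\sqrt d\,\mathbb E\hat\sigma_S\le C'_\alpha\eta$. Sum over $S$. ∎

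**Corollary 2.** Take an optimal cover and put $J=1+\sqrt{2\log(2|\mathcal F|)}>2$. We claim that the probability that some $S\in B(S_j,r_j)$ has $|\langle u_S,\beta\rangle|\le\eta$ is at most $Jr_j$. This is trivial when $r_j>1/2$.

Otherwise write $u_S=\rho_Su_{S_j}+h_S$ with $h_S\perp u_{S_j}$. Then $\|h_S\|\le r_j$ and $|\rho_S|\ge\sqrt3/2$. The event implies

$$|\langle u_{S_j},\beta\rangle|\le\tfrac2{\sqrt3}\Big(\eta+\max_{S\in B(S_j,r_j)}|\langle h_S,\beta\rangle|\Big).$$

The maximum is independent of the left side and has mean at most $(J-1)r_j$. Since $\sqrt{2/\pi}\cdot2/\sqrt3<1$, the claim follows. Summing gives $V_\eta\le JH_\eta$, and Theorem 1 applies. ∎

### A.4 Proof of Theorem 2

The first assertion follows from Theorem 1 and $H_\eta\le|\mathcal F|\eta$. Below, $\mu$ is uniform on $\mathcal F$, and $S,S'$ are independent draws from it.

**(a)** By monotonicity, take $n=d4^m$, so that $\eta=2^{-m}/\sqrt5$. We show that the average of $\mathcal E(\mu)$ over the correlation matrix is at most an absolute constant. Markov's inequality and Lemma 1 then finish the proof. For $m<32$ the bound $K\le1.05/\eta$ suffices, so assume $m\ge32$.

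Rescaling variables does not change $D$. By (F3), we may represent $X,Z_1,\dots,Z_m$ by independent standard Gaussian vectors $g_0,\dots,g_m\in\mathbb R^{m+2}$, with covariances given by inner products.

Fix $S,S'$ with $j=|S'\setminus S|\ge1$. Let $\Pi$ project onto $\operatorname{span}(g_i:i\in S'\setminus S)$. Since $\Pi u_{S'}=0$, we have $D(S,S')\ge\|\Pi u_S\|$. This subspace is uniformly distributed and independent of $u_S$. Hence

$$\|\Pi u_S\|^2\sim\operatorname{Beta}\big(j/2,(m+2-j)/2\big).$$

We use two consequences.

- If $j\ge m/8$, then $j\ge4$ and $\mathbb EK(D)\le(\mathbb E\|\Pi u_S\|^{-2})^{1/2}=\sqrt{m/(j-2)}\le4$.
- For every $j\ge1$, comparison with one coordinate of a uniform unit vector gives $\Pr(D\le r)\le r\sqrt{m+2}$. By (1), $\mathbb EK(D)\le Cm^{3/2}$. By symmetry this holds whenever $S\ne S'$.

Now $j\sim\operatorname{Bin}(m,1/4)$, so $\Pr(j<m/8)\le e^{-m/32}$. The case $S=S'$ contributes at most $1.05\sqrt5$. Therefore

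$$\mathbb E\,\mathcal E(\mu)\le1.05\sqrt5+4+Cm^{3/2}e^{-m/32}\le C'.$$

**Residual directions for (b) and (c).** Suppose $Z_i=a_iX+\varepsilon_i$. In the orthonormal coordinates $(X,\varepsilon_1,\dots,\varepsilon_m)$, we have $u_S=q_S/\|q_S\|$, where

$$q_S=\big(1,(-a_i\mathbf 1\{i\in S\})_{i\le m}\big).$$

Indeed, $X-\sum_{i\in S}a_i\varepsilon_i$ lies in $\operatorname{span}(X,\mathbf Z_S)$ and is uncorrelated with $\mathbf Z_S$.

**(b)** By monotonicity, assume $n\ge2d+2$. Here

$$\langle u_S,u_{S'}\rangle=\frac{1+|S\cap S'|}{1+k}.$$

The diagonal contributes $\sqrt{1+5n/d}\,/\binom mk=o(1)$ to the energy. Off the diagonal, $K(D)\le1/D\le\sqrt{k+1}$.

Fix $\delta\in(0,1)$. A union bound over subsets of $S$ gives $\Pr(|S\cap S'|\ge\delta k)\le2^k(k/m)^{\delta k}$. Distinct pairs with this much overlap therefore contribute $o(1)$. Every remaining pair has $K(D)\le(1-\delta^2)^{-1/2}+o(1)$. Letting $\delta\to0$ gives $\mathcal E(\mu)\to1$, and Lemma 1 gives $R_n\to1$.

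**(c)** Suppose $S$ and $S'$ first differ at $i$, say $i\in S\setminus S'$. The $i$-th coordinate of $u_{S'}$ is zero, and $\|q_S\|^2\le1/(1-\gamma^2)$. Hence

$$D(S,S')\ge\sqrt{1-\gamma^2}\,\gamma^i.\tag{2}$$

The first difference is at $i$ with probability $2^{-i}$. For $\gamma>1/2$ and $n=d4^m$,

$$\mathcal E(\mu)\le1.05\sqrt5+(1-\gamma^2)^{-1/2}\sum_{i\ge1}(2\gamma)^{-i}\le C_\gamma.$$

Lemma 1 and monotonicity give the lower bound.

Now let $\gamma\le1/2$. Return $\mathrm{SDC}=0$ when $\min_S|\langle q_S,\hat\beta\rangle|\le\sqrt\eta$. By (F2),

$$\mathbb E\max_S|\langle q_S,\hat\beta-\beta\rangle|\le\sum_{i\ge0}2^{-i}\sqrt{10}\,\eta<7\eta.$$

So this maximum exceeds $\sqrt\eta$ with probability at most $7\sqrt\eta$. Outside that event, the test is correct in every fair system. In a discriminating system it errs only if $\beta_0$ is within $2\sqrt\eta$ of the set $\mathcal A=\{\sum_{i\in S}\gamma^i\beta_i:S\subseteq[m]\}$.

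Extend $(\beta_i)$ to an infinite independent standard normal sequence, and put $\tau_j=\sum_{l\ge1}2^{-l}|\beta_{j+l}|$. For each $j$, fixing $S\cap[j]$ covers $\mathcal A$ by at most $2^j$ intervals of length $2^{-j}\tau_j$. The $2\sqrt\eta$-neighborhood of $\mathcal A$ thus has measure at most

$$\inf_j\big(\tau_j+2^{j+2}\sqrt\eta\big).$$

This bound does not involve $m$. The sequence $(\tau_j)$ is stationary and ergodic, and $\Pr(\tau_0<\delta)>0$ for every $\delta>0$. Hence $\inf_j\tau_j=0$ almost surely, and the bound tends to zero almost surely as $\eta\to0$. Since $\beta_0$ is independent of $\mathcal A$ and has bounded density, dominated convergence gives $R_n\to0$ uniformly in $m$.

For Remark 1, take $\gamma=1/2$. By (2), $\mu(B(S,r))\le4r/\sqrt3+2^{-m}\le4r$ whenever $r\ge2^{-m}$. Every cover with such radii therefore has $\sum_jr_j\ge1/4$. ∎

### A.5 Proof of Theorem 3

**Step 1: The observed law depends on $S$ through a subset sum.**

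*Gaussian model.* Let $\varepsilon_i=Z_i-a_iX$. Set $b_i=w_i$ for $i\in S$, and $b_i=w_ic_i/(1+c_i^2)$ otherwise. Given $(X,\mathbf Z)$, the outcome is normal with mean $(\theta+A_1)X+\sum_ib_i\varepsilon_i$ and variance $1+A_2$, where

$$A=\sum_{i\in S}(a_ib_i,\,0)+\sum_{i\notin S}\big(0,\ b_i^2(1+c_i^2)/c_i^2\big).$$

Put $T_i=(a_i,c_i,b_i)$ and $\kappa_i=|c_i|/(1+c_i^2)$. By Bayes' rule, $\pi_i=\Pr(i\in S\mid T_i)$ equals $\kappa_i/(1+\kappa_i)$ when $|b_i|\le\kappa_i$, and equals 1 otherwise.

*Binary model.* Here

$$\Pr(Y=1\mid X,\mathbf Z)=\frac12+\frac{(\theta+A_1)X+A_2+\sum_iw_iZ_i}{12m},\qquad A=\sum_{i\notin S}w_i(a_i-c_i,\ c_i).$$

Put $T_i=(a_i,c_i,w_i)$, so that $\pi_i=1/2$.

In both models, the observed law is determined by $T=(T_i)$ and $A+(\theta,0)$. The $T_i$ are independent and identically distributed. Given $T$, the vector $A$ is a sum of $m$ independent terms of norm at most $\sqrt2$. The $i$-th term takes two values, with probabilities $\pi_i$ and $1-\pi_i$. Let $\Delta_i\in\mathbb R^2$ be their difference.

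The event $0<\pi_i<1$ has positive probability. On it, $\Delta_i$ is bounded and has a density. To see the latter, note that its second coordinate has a density and does not involve $a_i$, while its first is almost surely a nonconstant affine function of $a_i$.

**Step 2: The oracle is correct.** The coefficient of $X$ in $\mathbb E[Y\mid X,\mathbf Z_{S'}]$ is a positive multiple of

$$\theta+\sum_{i\in S\setminus S'}h_i-\sum_{i\in S'\setminus S}h_i.$$

Here $h_i=a_ib_i$ in the Gaussian model and $h_i=w_i(c_i-a_i)$ in the binary model. If $\theta\ne0$, this is almost surely nonzero for every $S'$. If $\theta=0$, the hidden parents of $Y$ are independent of $(X,\mathbf Z_S)$, so $X\perp\!\!\!\perp Y\mid\mathbf Z_S$.

**Step 3: The subset sum hides a shift.** Let $\varphi_T$ be the characteristic function of $A$ given $T$. Independence gives

$$\mathbb E|\varphi_T(\omega)|^2=(1-g(\omega))^m,\qquad g(\omega)=2\,\mathbb E\big[\pi_1(1-\pi_1)(1-\cos\langle\omega,\Delta_1\rangle)\big].$$

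There is a constant $c_0>0$ with $g(\omega)\ge c_0\min(1,\|\omega\|^2)$. Near zero, this follows from boundedness and from positive definiteness of $\mathbb E[\pi_1(1-\pi_1)\Delta_1\Delta_1^\top]$. Away from zero, $g$ is continuous and positive. It has a positive limit at infinity by the Riemann–Lebesgue lemma.

Let $\lambda=e^{-c_0m/4}$, and let $G\sim N(0,I_2)$ be independent. Let $f_T$ be the density of $A+\lambda G$ given $T$, and let $f_T^\theta$ be its shift by $(\theta,0)$. Apply Plancherel's identity and split the integral at $\|\omega\|=1$:

$$\mathbb E\|f_T-f_T^\theta\|_2^2=\frac1{4\pi^2}\int|1-e^{\mathrm i\theta\omega_1}|^2(1-g(\omega))^me^{-\lambda^2\|\omega\|^2}d\omega\le C\Big(\frac1{m^2}+\frac{e^{-c_0m}}{\lambda^2}\Big)\le\frac{C'}{m^2}.$$

By Chebyshev's inequality, each density puts mass at most $4/r^2$ outside the disk of radius $r\sqrt m+1$ around $\mathbb E[A\mid T]$. Apply Cauchy–Schwarz on that disk, with $r=m^{1/6}$:

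$$\mathbb E\|f_T-f_T^\theta\|_1\le Cr/\sqrt m+8/r^2=O(m^{-1/3}).$$

**Step 4: Removing the smoothing.** Extend the observed law to arbitrary $A\in\mathbb R^2$. In the Gaussian model, use variance $1+\max(A_2,0)$. In the binary model, clip the outcome probability to $[1/4,3/4]$. Neither change affects the original models.

In both cases, the KL divergence between one observation at $A$ and one at $A'$ is at most $C\|A-A'\|^2$. By Pinsker's inequality, adding $\lambda G$ changes the law of $n$ observations by at most $C\lambda\sqrt n$ in total variation. By data processing and Step 3, the two original data laws are within $O(m^{-1/3}+\lambda\sqrt n)$. Take $c=c_0/4$. ∎

### A.6 Proof of Theorem 4

**The graphs.** Split the variables into $t$ ordered blocks of size $s$, and order each block by label. Start from the complete DAG in this order. In block $l$, delete the edge between the last two vertices $a_l,b_l$. This gives $M=p!/(s!)^t$ graphs, and $M^{1/t}\ge(p/e)^s/s!$.

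The common children of $a_l$ and $b_l$ are exactly the vertices of later blocks. So the skeleton and v-structures determine the ordered partition, and the graphs are pairwise inequivalent.

Every edge from a vertex $v$ in block $l$ to a vertex $w$ in a later block is directed in the essential graph. For $v\in\{a_l,b_l\}$, the edge belongs to a v-structure. For any other $v$, the orientation $w\to v$ would force $a_l\to v\leftarrow b_l$ by acyclicity, creating a new v-structure. Undirected cliques therefore lie inside blocks and have fewer than $s$ vertices.

**A common reference law.** By the Bartlett decomposition (Muirhead 1982), the prior on a complete DAG makes the precision matrix Wishart with $p+2$ degrees of freedom and identity scale. This holds for every order. Call the resulting data law $Q$.

For a graph $\mathcal G$ in the family, let $P_{\mathcal G}$ be its data law. Let $Q_{\mathcal G}$ be the data law of its completion, conditioned on $|g_{a_lb_l}|\le\lambda$ for all $l$. For $\lambda\le1$, this event has probability at least $(\lambda/2)^t$. Hence $Q_{\mathcal G}\le(2/\lambda)^tQ$ as measures.

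**Closeness.** Let $V_j$ be the $j$-th variable. Since $\mathbb E\sigma_j^2=1/j$, induction under $P_{\mathcal G}$ gives

$$\mathbb EV_j^2=\frac1j\Big(1+\sum_{i\in pa(j)}\mathbb EV_i^2\Big)\le1.$$

Couple $P_{\mathcal G}$ and $Q_{\mathcal G}$ by sharing all other parameters. The chain rule and convexity give

$$\mathrm{KL}(P_{\mathcal G}\,\|\,Q_{\mathcal G})\le\frac n2\sum_l\lambda^2\,\mathbb EV_{a_l}^2\le\frac{nt\lambda^2}2.$$

By Pinsker's inequality, their total variation distance is at most $\lambda\sqrt{nt}/2$.

**Counting.** Let $E_{\mathcal G}$ be the event that the estimator returns the class of $\mathcal G$. These events are disjoint, so

$$\frac1M\sum_{\mathcal G}P_{\mathcal G}(E_{\mathcal G})\le\frac{\lambda\sqrt{nt}}2+\frac{(2/\lambda)^t}M.$$

Choose $\lambda=8M^{-1/t}$. The hypothesis on $n$ gives $\lambda\sqrt{nt}\le1/2$, and in particular $\lambda\le1$. The right side is at most $1/4+4^{-t}\le1/2$. Some graph in the family therefore has success probability at most $1/2$. ∎
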